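# Optimality conditions and the basic constraint qualification for quasiconvex programming with arbitrary generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki and Kuroiwa proved that their basic constraint qualification, the Q-BCQ, is equivalent to a necessary multiplier rule for quasiconvex objective functions with sufficiently regular finite or norm-compact generators. We extend the equivalence to arbitrary generators in locally convex spaces by means of a limiting subdifferential. The new rule is necessary and sufficient for local optimality under an interiority condition satisfied by all continuous objective functions. In Fréchet spaces this condition cannot be weakened. For weak\*-compact upper semicontinuous generators on barrelled spaces, the active indices suffice, and the original rule holds whenever the active Dini derivatives are finite. Among metrizable spaces, barrelledness is necessary for this. In Baire spaces we determine all generators for which the original rule is valid.

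## 1. Introduction

Let $X$ be a real locally convex Hausdorff space and $I$ an arbitrary set. We study the problem

$$
\begin{cases}\text{minimize } f(x),\\ \text{subject to } x\in A=\{y\in X\mid g_i(y)\le 0\ \ \forall i\in I\},\end{cases}
$$

where $f$ and the $g_i$ are lower semicontinuous (lsc) and quasiconvex.

For convex data, Li, Ng and Pong [5] showed that the basic constraint qualification (BCQ) is equivalent to the Karush–Kuhn–Tucker rule. Suzuki and Kuroiwa [14] carried this over to quasiconvex data. Using a theorem of Penot and Volle [7], they write $f=\sup_{s\in S}k_s\circ w_s$ with $k_s$ non-decreasing and $w_s$ linear, and attach a subdifferential $\partial_Gf$ to the *generator* $G=\{(k_s,w_s)\}$. Their main result [14, Theorems 2 and 3] is that a condition called the Q-BCQ is equivalent to the rule

$$
x_0\text{ is a local minimizer of } f \text{ in } A\ \Longrightarrow\ 0\in\partial_Gf(x_0)+\sum_t\lambda_tw_t\ \text{ for some }\lambda\ge0. \tag{1}
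$$

Here the sum is finite and runs over active functionals of the constraints. The objective function ranges over one of two classes. In $Q_F(X)$ the generator is finite. In $Q_C(X)$ the space is Banach, $S$ is compact, $s\mapsto w_s$ is norm continuous, and the Dini derivatives of the $k_s$ are jointly continuous. These classes are narrow: in an infinite-dimensional Banach space they contain no function with bounded level sets (Proposition 1). Moreover, the converse of (1) fails.

A calculus for $\partial_G$ and a sufficient condition for global optimality were given in [15]. Other authors have worked with level sets instead of a generator of $f$. Penot [6] used normal cones to level sets. Suzuki [12, 13] obtained necessary and sufficient conditions for global optimality in $\mathbb R^n$ through the Greenberg–Pierskalla [3] and Martínez-Legaz subdifferentials, together with constraint qualifications for them. Recently, Lara and Ramos [4] described the normal cone to the level set $\{\sup_t f_t\le0\}$ for finite families, and Caro, Correa and Hantoute [2] did so for arbitrary convex and quasiconvex families. That set is the intersection of the level sets of the data. The strict level set of the objective function, which we need here, is in general not such an intersection.

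Our purpose is to extend the theorem of [14] and to determine how far it can be extended. For objective functions finite at $x_0$, we prove the following.

- The Q-BCQ is equivalent to a multiplier rule computed from an *arbitrary* generator of $f$. The rule is always necessary for local optimality. It is also sufficient if $f$ is *solid* at $x_0$ (Definition 2), for instance if $f$ is continuous (Theorem 3).
- In barrelled spaces, (1) survives when norm continuity is weakened to weak\* continuity and the continuity of the Dini derivatives is dropped. A variant without derivatives is necessary and sufficient (Theorem 3). Among metrizable spaces, this extension of (1) holds only in the barrelled ones (Theorem 6).
- In Baire spaces, the new rule implies every universally valid rule based on a weak\*-closed convex set. This yields the exact class of generators for which (1) holds (Theorem 4 and Corollary 1).
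- In Fréchet spaces, the solid functions are exactly those whose local minimizers over closed convex sets can be recognized from the normal cone (Theorem 5).

Section 2 fixes notation. Section 3 introduces two subdifferentials and treats a set constraint. Section 4 contains the main theorem and the results on its sharpness. Section 5 gives examples.

## 2. Preliminaries

The dual $X^*$ carries the weak\* topology. For $Y\subset X^*$, we write $\operatorname{cl}Y$ and $\operatorname{co}Y$ for the closure and the convex hull, and we put $\operatorname{cone}Y=\{0\}\cup\bigcup_{c>0}cY$. The support function of $A\subset X$ is $\sigma_A$, and
$$N_A(x_0)=\{v\in X^*\mid\langle v,x-x_0\rangle\le0\ \ \forall x\in A\}.$$
Let $\mathcal U$ be the family of open convex symmetric neighborhoods of $0$ in $X$.

Let $Q$ be the set of lsc non-decreasing functions from $\mathbb R$ to $[-\infty,\infty]$. By [7], a function $f:X\to[-\infty,\infty]$ is lsc and quasiconvex if and only if $f=\sup_{s\in S}k_s\circ w_s$ for some family $G=\{(k_s,w_s)\mid s\in S\}\subset Q\times X^*$. Any such family is a *generator* of $f$. For $k\in Q$, put $k^{-1}(0)=\sup\{r\mid k(r)\le0\}$ and, where $k(r)$ is finite,
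$$D_-k(r)=\liminf_{\varepsilon\to0-}\frac{k(r+\varepsilon)-k(r)}{\varepsilon}.$$

**Throughout, $f$ is an lsc quasiconvex function with generator $G$, and $f(x_0)$ is finite.** We write $f_s=k_s\circ w_s$ and $S(x_0)=\{s\mid f_s(x_0)=f(x_0)\}$. The subdifferential of [14] is
$$\partial_Gf(x_0)=\operatorname{cl}\operatorname{co}\{D_-k_s(\langle w_s,x_0\rangle)w_s\mid s\in S(x_0)\}.$$
We say that it is *defined* when the Dini derivatives in this formula are finite.

For real $\alpha$, put
$$L_\alpha=\{x\mid f(x)\le\alpha\},\qquad L=\{x\mid f(x)<f(x_0)\},\qquad\Omega=\bigcup_{\alpha<f(x_0)}\operatorname{int}L_\alpha.$$
A point $x_0\in A$ is a local minimizer of $f$ in $A$ exactly when $x_0\notin\operatorname{cl}(A\cap L)$. The set $\Omega$ is an open convex subset of $L$, equal to $L$ if $f$ is continuous. Furthermore,
$$\Omega\ne\emptyset\ \Longrightarrow\ L\subset\operatorname{cl}\Omega. \tag{2}$$
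Indeed, for $z\in\Omega$ and $y\in L$ there is $\alpha<f(x_0)$ with $z\in\operatorname{int}L_\alpha$ and $y\in L_\alpha$, and then $[z,y)\subset\operatorname{int}L_\alpha$.

In proofs we often take $x_0=0$. This amounts to replacing $k_s$ by $k_s(\cdot+\langle w_s,x_0\rangle)$, which affects none of our hypotheses.

Besides the separation theorems, we use the following known results.

- **(F1)** If $C\subset X^*$ is compact and convex, $A\subset X$ is convex, and both are nonempty, then $\max_{v\in C}\inf_{x\in A}\langle v,x\rangle=\inf_{x\in A}\max_{v\in C}\langle v,x\rangle$ [11].
- **(F2)** If $W\subset X^*$ is compact and $v\in\operatorname{cl}\operatorname{co}W$, there is a Radon probability measure $\mu$ on $W$ with $\langle v,x\rangle=\int\langle w,x\rangle\,d\mu(w)$ for all $x$ [8, Proposition 1.2].
- **(F3)** The space $X$ is barrelled if and only if every pointwise bounded subset of $X^*$ is equicontinuous. Baire spaces are barrelled. Equicontinuous sets have compact closed convex hulls. If $X$ is metrizable, compact convex subsets of $X^*$ are equicontinuous. In a Fréchet space, compact sets have compact closed convex hulls [10].

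## 3. Subdifferentials and optimality conditions

An arbitrary generator may have no active index at $x_0$. We therefore use nearly active indices, an idea familiar from the calculus of convex suprema [16].

**Definition 1.** For $V\in\mathcal U$ and real $\alpha<f(x_0)$, let
$$S(V,\alpha)=\{s\in S\mid f_s(x)>\alpha\text{ for some }x\in x_0+V\},$$
$$P(V,\alpha)=\{d\in X\mid\langle w_s,d\rangle\le0\ \ \forall s\in S(V,\alpha)\},$$
and put
$$K_G(x_0)=\bigcap_{V\in\mathcal U,\ \alpha<f(x_0)}\operatorname{cl}\operatorname{cone}\operatorname{co}\{w_s\mid s\in S(V,\alpha)\}.$$
We call $G$ *nondegenerate* at $x_0$ if

- (N1) $\sup_{s\in S}\inf_{x\in x_0+V}f_s(x)<f(x_0)$ for every $V\in\mathcal U$, and
- (N2) some $P(V,\alpha)$ has an interior point.

The *limiting subdifferential* of $f$ with respect to $G$ is
$$\bar\partial_Gf(x_0)=\begin{cases}K_G(x_0)\setminus\{0\}&\text{if $G$ is nondegenerate at }x_0,\\ \{0\}&\text{otherwise.}\end{cases}$$

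The definition uses only the pairs $(k_s,w_s)$, with no topology on $S$ and no derivatives. The next lemma shows that every generator of $f$ gives the same set $\bar\partial_Gf(x_0)$.

**Lemma 1.** *The generator $G$ is nondegenerate at $x_0$ if and only if $x_0\in\operatorname{cl}\Omega$. In that case*
$$K_G(x_0)=\{v\in X^*\mid\langle v,y-x_0\rangle\le0\ \ \forall y\in L\}. \tag{3}$$

*Proof.* Let $x_0=0$. We first show that
$$\text{each } z\in\Omega\text{ lies in }\operatorname{int}P(V,\alpha)\text{ for some }V\text{ and }\alpha. \tag{4}$$
Choose $V\in\mathcal U$ and $\alpha<f(0)$ with $z+2V\subset L_\alpha$. Let $s\in S(V,\alpha)$, and take $u\in V$ with $f_s(u)>\alpha$. For every $u'\in V$ we have $f_s(z+u'+u)\le\alpha<f_s(u)$. Since $k_s$ is non-decreasing, $\langle w_s,z+u'\rangle<0$. Thus $z+V\subset P(V,\alpha)$, proving (4).

Suppose that $0\in\operatorname{cl}\Omega$. Then (4) gives (N2). Each $V\in\mathcal U$ contains some $y\in L$, so $\sup_s\inf_Vf_s\le f(y)<f(0)$. This is (N1).

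Conversely, let $G$ be nondegenerate. Choose $d$, $V$, $\alpha$ and $U\in\mathcal U$ with $U\subset\frac12V$ and $d+2U\subset P(V,\alpha)$. Let $r\in(0,1)$ satisfy $rd\in\frac12V$. By (N1), $\beta=\sup_s\inf_{rU}f_s<f(0)$. Take $y\in rd+rU$, and note that $y\in V$.

For every $x\in rU$ we have $y-x\in P(V,\alpha)$. Hence $f_s(y)\le\inf_{rU}f_s\le\beta$ when $s\in S(V,\alpha)$. For all other $s$ we have $f_s(y)\le\alpha$. So $f\le\max\{\alpha,\beta\}$ on $rd+rU$, and $rd\in\Omega$. Letting $r\to0$ gives $0\in\operatorname{cl}\Omega$.

It remains to prove (3). By (4), each $v\in K_G(0)$ is nonpositive on $\Omega$, and therefore on $L$ by (2).

Now let $v$ be nonpositive on $L$, and let $d\in P(V,\alpha)$. Fix $r>0$ with $rd\in\frac12V$. For $y\in L\cap\frac12V$, treating the indices inside and outside $S(V,\alpha)$ separately gives
$$f(y+rd)\le\max\{f(y),\alpha\}<f(0).$$
Thus $\langle v,y+rd\rangle\le0$. Since $0\in\operatorname{cl}L$, we may let $y\to0$ to get $\langle v,d\rangle\le0$. By the bipolar theorem, $v\in\operatorname{cl}\operatorname{cone}\operatorname{co}\{w_s\mid s\in S(V,\alpha)\}$. As $V$ and $\alpha$ were arbitrary, $v\in K_G(0)$. ∎

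In particular, suppose that $f$ is continuous and $x_0$ is not a local minimizer in $X$. Then $\bar\partial_Gf(x_0)$ equals the Greenberg–Pierskalla subdifferential $\{v\mid\langle v,y-x_0\rangle<0\ \forall y\in L\}$, so Lemma 1 computes the latter from any generator.

**Definition 2.** The function $f$ is *solid* at $x_0$ if every convex set $C\subset L$ with $x_0\in\operatorname{cl}C$ meets $\Omega$.

Continuous functions are solid, because $\Omega=L$ for them. Continuity is not required. For example, let $f(x)=x_2$ on the closed unit disc centered at $(0,-1)$ and $f=\infty$ elsewhere in $\mathbb R^2$. Then $f$ is solid at the origin.

**Theorem 1.** *Let $A$ be closed and convex, and let $x_0\in A$. If $x_0$ is a local minimizer of $f$ in $A$, then*
$$0\in\bar\partial_Gf(x_0)+N_A(x_0). \tag{5}$$
*If $f$ is solid at $x_0$, the converse also holds.*

*Proof.* Let $x_0=0$ be a local minimizer. We may assume that $G$ is nondegenerate, so that $0\in\operatorname{cl}\Omega$. If there were $z\in A\cap\Omega$, then $rz\in A\cap\Omega$ for all $r\in(0,1]$, contrary to local minimality. So $A\cap\Omega=\emptyset$, and there is $v\ne0$ with $\sup_\Omega v\le\inf_Av$. Both numbers are zero, since $0\in A\cap\operatorname{cl}\Omega$. Hence $-v\in N_A(0)$, and $v\in\bar\partial_Gf(0)$ by (2) and (3).

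Now let $f$ be solid at $0$, and suppose that $0$ is not a local minimizer. Definition 2 with $C=A\cap L$ gives a point $z\in A\cap\Omega$. By (2), $0\in\operatorname{cl}\Omega$, so $G$ is nondegenerate. Each $v\in\bar\partial_Gf(0)$ is then nonzero and nonpositive on the open set $\Omega$. Therefore $\langle v,z\rangle<0$ and $-v\notin N_A(0)$. ∎

The separation step above is the standard one for level sets; compare [6, 12]. What is added is the formula of Lemma 1 and the hypothesis of solidity, which Theorem 5 shows to be exact.

We turn to generators for which the active indices are enough.

**Definition 3.** The generator $G$ is *weak\*-compact* if $S$ is a compact topological space, $s\mapsto w_s$ is weak\* continuous, and $(s,r)\mapsto k_s(r)$ is upper semicontinuous (usc).

An index $s\in S(x_0)$ is *flat* if $k_s(r)=f(x_0)$ for some $r<\langle w_s,x_0\rangle$. Put $\theta_s=0$ for flat indices and $\theta_s=1$ for the others. The *normalized subdifferential* is
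$$\partial_G^\circ f(x_0)=\operatorname{cl}\operatorname{co}\{\theta_sw_s\mid s\in S(x_0)\}.$$

We shall use the condition
$$\operatorname{cl}\operatorname{co}\{w_s\mid s\in S(x_0)\}\text{ is compact.} \tag{H}$$
For a weak\*-compact generator, (H) is automatic if $S(x_0)$ is finite or, by (F3), if $X$ is barrelled.

**Theorem 2.** *Let $G$ be weak\*-compact and satisfy (H). Let $A$ be closed and convex, and let $x_0\in A$.*

*(i) The point $x_0$ is a local minimizer of $f$ in $A$ if and only if $0\in\partial^\circ_Gf(x_0)+N_A(x_0)$. If no index is flat, such a minimizer is global.*

*(ii) If $x_0$ is a local minimizer of $f$ in $A$ and $\partial_Gf(x_0)$ is defined, then $0\in\partial_Gf(x_0)+N_A(x_0)$.*

*Proof.* Let $x_0=0$. For each $x$, the function $s\mapsto f_s(x)$ is usc and attains its supremum. Hence $S(0)$ is nonempty and compact, and so is $W=\{w_s\mid s\in S(0)\}$. Put $C=\operatorname{cl}\operatorname{co}W$.

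Suppose that some $s$ is flat, say $k_s(r)=f(0)$ with $r<0$. Then $f\ge f(0)$ on the neighborhood $\{x\mid\langle w_s,x\rangle>r\}$ of $0$, and $\theta_s=D_-k_s(0)=0$. Both assertions follow. From now on we assume that no index is flat, so $\partial_G^\circ f(0)=C$.

(i) Let $v\in C$ and $-v\in N_A(0)$. For $x\in A$ we have $\max_{w\in W}\langle w,x\rangle\ge\langle v,x\rangle\ge0$. So $f(x)\ge f_s(x)\ge f_s(0)=f(0)$ for some $s\in S(0)$, and $0$ is a global minimizer.

Suppose that there is no such $v$. By (F1), there is $d\in A$ with $\langle w_s,d\rangle<0$ for all $s\in S(0)$. The compact set $S_+=\{s\mid\langle w_s,d\rangle\ge0\}$ is disjoint from $S(0)$. Thus the open set
$$\{(s,r)\in S\times\mathbb R\mid f_s(rd)<f(0)\}$$
contains $S_+\times\{0\}$, and hence contains $S_+\times[0,\delta]$ for some $\delta\in(0,1]$.

For $s\notin S_+$ and $r>0$ we have
$$f_s(rd)\le f_s(0)\le f(0).$$
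The first inequality is strict if $s\in S(0)$, because $s$ is not flat. The second is strict if $s\notin S(0)$. Since the supremum over $s$ is attained, $f(rd)<f(0)$ for all $r\in(0,\delta]$. So $0$ is not a local minimizer.

(ii) Put $D=\partial_Gf(0)$. We may assume that $0\notin D$. By (i), there is $v\in C$ with $-v\in N_A(0)$. It suffices to show that $D$ contains a positive multiple of $v$.

The Dini derivatives need not be bounded or continuous in $s$, so we replace them by
$$\gamma(w)=\min\{c\ge0\mid cw\in D\},\qquad w\in W.$$
This function is finite because $D$ is defined, and positive because $0\notin D$. For $r\ge0$, the set $\{\gamma\le r\}$ is the projection of the compact set $\{(c,w)\in[0,r]\times W\mid cw\in D\}$. Hence $\gamma$ is lsc, and $1/\gamma$ is a bounded positive Borel function.

Let $\mu$ represent $v$ as in (F2), and put $m=\int\gamma^{-1}d\mu\in(0,\infty)$. For every $x\in X$,
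$$\langle v,x\rangle=\int\frac1{\gamma(w)}\langle\gamma(w)w,x\rangle\,d\mu(w)\le m\sup_{u\in D}\langle u,x\rangle.$$
Since $D$ is closed and convex, $v/m\in D$. ∎

In these terms, $Q_F(X)$ consists of the functions having a finite generator whose $k_s$ are continuous with finite Dini derivatives. For a Banach space $X$, the class $Q_C(X)$ consists of the functions having a weak\*-compact generator for which, in addition, $s\mapsto w_s$ is norm continuous and $(s,r)\mapsto D_-k_s(r)$ is finite and continuous. So Theorem 2(ii) contains both cases of [14, Theorem 1].

## 4. The basic constraint qualification

Fix a generator for each $g_i$, and let $\{(k_t,w_t)\mid t\in T\}$ be their disjoint union. For $x_0\in A=\{x\mid g_i(x)\le0\ \forall i\in I\}$, put
$$T(x_0)=\{t\in T\mid k_t(\langle w_t,x_0\rangle)=0,\ k_t^{-1}(0)=\langle w_t,x_0\rangle\}.$$

**Definition 4** ([14]). The system satisfies the *Q-BCQ* at $x_0$ if
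$$N_A(x_0)=\operatorname{cone}\operatorname{co}\{w_t\mid t\in T(x_0)\}.$$

The inclusion $\supset$ always holds, because $\langle w_t,x\rangle\le k_t^{-1}(0)$ for $x\in A$.

For $M\subset X^*$, we write $\mathrm{KKT}(M)$ for the following statement: there are multipliers $\lambda_t\ge0$, $t\in T(x_0)$, only finitely many of them nonzero, such that
$$0\in M+\sum_{t\in T(x_0)}\lambda_tw_t.$$

Here is the main theorem.

**Theorem 3.** *Let $x_0\in A$. Let $f$ range over the lsc quasiconvex functions finite at $x_0$, and $G$ over the generators of $f$. The following statements are equivalent.*

*(i) The Q-BCQ holds at $x_0$.*

*(ii) For all $f$ and $G$: if $x_0$ is a local minimizer of $f$ in $A$, then $\mathrm{KKT}(\bar\partial_Gf(x_0))$ holds.*

*(iii) For all $f$ solid at $x_0$ and all $G$: $x_0$ is a local minimizer of $f$ in $A$ if and only if $\mathrm{KKT}(\bar\partial_Gf(x_0))$ holds.*

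*(iv) For all $f$ and all weak\*-compact $G$ satisfying (H): $x_0$ is a local minimizer of $f$ in $A$ if and only if $\mathrm{KKT}(\partial^\circ_Gf(x_0))$ holds.*

*(v) For all $f$ and all weak\*-compact $G$ satisfying (H) for which $\partial_Gf(x_0)$ is defined: if $x_0$ is a local minimizer of $f$ in $A$, then $\mathrm{KKT}(\partial_Gf(x_0))$ holds.*

*If $X$ is barrelled, (H) may be omitted from (iv) and (v).*

*Proof.* Under (i), $\mathrm{KKT}(M)$ means $0\in M+N_A(x_0)$. So Theorem 1 gives (ii) and (iii), and Theorem 2 gives (iv) and (v).

Conversely, let $0\ne v\in N_A(x_0)$. The continuous function $f=-v$ is minimized in $A$ at $x_0$, and it has the one-element generator $G=\{(\mathrm{id},-v)\}$. We have
$$\bar\partial_Gf(x_0)=\{-cv\mid c>0\},\qquad\partial^\circ_Gf(x_0)=\partial_Gf(x_0)=\{-v\}.$$
Each of (ii)–(v) therefore gives $v\in\operatorname{cone}\operatorname{co}\{w_t\mid t\in T(x_0)\}$, which proves (i). ∎

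The rest of this section concerns sharpness. Every nonempty closed convex set $A$ is the feasible set of a system satisfying the Q-BCQ at each of its points. To see this, take the constraints $\langle v,x\rangle-\sigma_A(v)\le0$ for all $v$ with $\sigma_A(v)<\infty$, with generators $(r\mapsto r-\sigma_A(v),\,v)$. The active functionals at $x_0$ are then exactly the elements of $N_A(x_0)$. Hence a rule holds for all Q-BCQ systems if and only if its normal cone form holds for all closed convex sets.

When $G$ is degenerate, (5) carries no information. The next theorem shows that in Baire spaces no rule based on a closed convex set does better, whether $G$ is degenerate or not.

**Theorem 4.** *Let $X$ be a Baire space, and let $M\subset X^*$ be closed and convex. The following statements are equivalent.*

*(i) $0\in M+N_A(x_0)$ for every closed convex set $A\ni x_0$ in which $x_0$ is a local minimizer of $f$.*

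*(ii) $0\in M$, or $\bar\partial_Gf(x_0)\subset\bigcup_{c>0}cM$.*

*Proof.* Theorem 1 shows that (ii) implies (i). Assume (i), let $x_0=0$, and suppose that $0\notin M$. Choose $d\in X$ with $\langle v,d\rangle<0$ for all $v\in M$.

*Step 1: $G$ is nondegenerate.* For $e\in X$, consider the compact convex set
$$A_e=\{ad+be\mid0\le a\le1,\ a^2\le b\le a\}.$$
If $-v\in N_{A_e}(0)$, then $\langle v,d+ae\rangle\ge0$ for $a\in(0,1]$. Hence $\langle v,d\rangle\ge0$ and $v\notin M$. By (i), it follows that $0\in\operatorname{cl}(A_e\cap L)$ for every $e$.

Taking $e=0$ and using convexity, we find $r>0$ such that $qd\in L$ for all $q\in(0,r]$. Put $p=\frac r2d$.

For any $e$, choose $ad+be\in A_e\cap L$ with $a$ and $b$ as in the definition of $A_e$. Then $b>0$, since $0\notin L$. For small $\eta>0$, the number $q=(r/2-\eta a)/(1-\eta)$ lies in $(0,r]$, and
$$p+\eta be=\eta(ad+be)+(1-\eta)qd\in L.$$
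Let $\alpha_n<f(0)$ increase to $f(0)$. For large $n$, both $p$ and $p+\eta be$ lie in $L_{\alpha_n}$, and so does $p+e/n$. Thus the closed sets $n(L_{\alpha_n}-p)$ cover $X$. The Baire property gives $\Omega\ne\emptyset$. Since $0\in\operatorname{cl}L$, (2) and Lemma 1 show that $G$ is nondegenerate.

*Step 2: the inclusion.* Let $v\in\bar\partial_Gf(0)$. Choose $z\in X$, $V\in\mathcal U$ and $\alpha<f(0)$ with $z+V\subset L_\alpha$. Let $\rho$ be the gauge of $V$, and consider the closed convex set
$$A=\{x\mid\langle v,x\rangle\ge\rho(x)^2\}.$$

Suppose that $x\in A\cap L$. By (3), $\langle v,x\rangle\le0$, so $\rho(x)=0$. Increase $\alpha$, keeping it below $f(0)$, so that $x\in L_\alpha$. For every $n$ we have $z-nx\in L_\alpha$, and hence
$$\frac z{n+1}=\frac{z-nx}{n+1}+\frac{nx}{n+1}\in L_\alpha.$$
This gives $0\in L_\alpha$, which is false. Therefore $0$ minimizes $f$ in $A$.

If $\langle v,x\rangle>0$, then all small positive multiples of $x$ lie in $A$. Consequently $N_A(0)=\{-cv\mid c\ge0\}$. By (i), $cv\in M$ for some $c\ge0$, and $c>0$ because $0\notin M$. ∎

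We can now identify all objective functions and generators for which the original rule (1) is valid. The answer has the form of a Q-BCQ for the objective function.

**Corollary 1.** *Let $X$ be a Baire space, and let $\partial_Gf(x_0)$ be defined. Then (1) holds for every system satisfying the Q-BCQ at $x_0$ if and only if either $0\in\partial_Gf(x_0)$, or $G$ is nondegenerate at $x_0$ and*
$$K_G(x_0)=\operatorname{cone}\partial_Gf(x_0).$$

*Proof.* Every $S(V,\alpha)$ contains $S(x_0)$, so $\partial_Gf(x_0)\subset K_G(x_0)$. Apply Theorem 4 with $M=\partial_Gf(x_0)$. ∎

Next we show that, in Fréchet spaces, no other choice of subdifferential can enlarge the class of functions in Theorem 3(iii). The proof uses a variant of Rådström's cancellation law [9]. The passage from a compact set to a polytope is an idea from the theory of compactly epi-Lipschitzian convex sets [1].

**Theorem 5.** *Let $X$ be a Fréchet space. The following statements are equivalent.*

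*(i) $f$ is solid at $x_0$.*

*(ii) There is a set $M\subset X^*$ such that, for every closed convex $A\ni x_0$, the point $x_0$ is a local minimizer of $f$ in $A$ if and only if $0\in M+N_A(x_0)$.*

*(iii) Whenever two compact convex sets contain $x_0$ and have the same normal cone there, $x_0$ is a local minimizer of $f$ in both or in neither.*

*Proof.* By Theorem 1, (i) implies (ii), and (ii) clearly implies (iii).

Let $x_0=0$, and suppose that (i) fails. Then there is a convex set $C\subset L\setminus\Omega$ containing a sequence $x_n\to0$. The set $B=\operatorname{cl}\operatorname{co}\{x_n\mid n\in\mathbb N\}$ is compact and contains $0$. We claim that there is $e\in X$ with
$$be\notin L-B\quad\text{for all }b>0. \tag{6}$$

*Case 1: $\Omega\ne\emptyset$.* The open set $\Omega$ is disjoint from $\operatorname{cl}C\supset B$. By separation and (2), there is $v\ne0$ with $\sup_Lv\le\inf_Bv$. Any $e$ with $\langle v,e\rangle>0$ satisfies (6).

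*Case 2: $\Omega=\emptyset$.* We first show that the closed set $L_\alpha-B$ has empty interior for each $\alpha<f(0)$. Suppose that $z+2V\subset L_\alpha-B$ with $V\in\mathcal U$. By compactness, $B\subset F+V$ for some polytope $F=\operatorname{co}\{x_1,\dots,x_m\}$. Increase $\alpha$, keeping it below $f(0)$, so that $F\subset L_\alpha$. The set $E=L_\alpha-F$ is closed and convex, and $z+2V\subset E+V$.

Let $u\in X^*$ satisfy $\sigma_E(u)<\infty$. Then $u$ is bounded above on $L_\alpha$, hence on $L_\alpha-B$, and hence on $V$. So we may cancel one term $\sigma_V(u)$ in
$$\langle u,z\rangle+2\sigma_V(u)\le\sigma_E(u)+\sigma_V(u).$$
This shows that $\sigma_{z+V}\le\sigma_E$, and therefore $z+V\subset E$.

Let $c=\frac1m\sum_{i=1}^m x_i$. From $c-x_i=\sum_{j\ne i}(x_j-c)$ we get $c-F\subset(m-1)(F-c)$. Hence
$$E=(L_\alpha-c)+(c-F)\subset m(L_\alpha-c).$$
Thus $L_\alpha$ has an interior point, contradicting $\Omega=\emptyset$.

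Now let $\alpha_n<f(0)$ increase to $f(0)$, with $x_1\in L_{\alpha_1}$. Each $L_{\alpha_n}-B$ is closed, convex and nowhere dense, and it contains $0$. By Baire's theorem, some $e$ lies outside all the sets $n(L_{\alpha_n}-B)$. This $e$ satisfies (6), since $be\in L-B$ with $b>0$ would give $e/n\in L_{\alpha_n}-B$ for large $n$.

Having proved (6), define
$$A_1=\{ax+be\mid x\in B,\ 0\le a\le1,\ a^2\le b\le1\},\qquad A_2=B+[0,1]e.$$
Both sets are compact and convex, and $0\in A_1\subset A_2$. If $u\in N_{A_1}(0)$, then $\langle u,e\rangle\le0$, and $\langle u,x+ae\rangle\le0$ for $x\in B$ and $a\in(0,1]$. Letting $a\to0$ shows that $u\in N_{A_2}(0)$. So the two normal cones coincide.

By (6) and $0\notin L$, the set $A_1$ does not meet $L$, so $0$ minimizes $f$ in $A_1$. On the other hand, $x_n\in A_2\cap L$, so $0$ is not a local minimizer in $A_2$. Hence (iii) fails. ∎

We now ask in which spaces (H) can be omitted. The condition in part (i) below is known as the metric convex compactness property; see Voigt [17].

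**Theorem 6.** *Consider the following assertion about $X$.*

*(R) Whenever $G$ is weak\*-compact, $\partial_Gf(x_0)$ is defined, and $x_0$ is a local minimizer of $f$ in a closed convex set $A$, we have $0\in\partial_Gf(x_0)+N_A(x_0)$.*

*(i) Restricted to metrizable index sets $S$, (R) holds if and only if every compact metrizable subset of $X^*$ has a compact closed convex hull.*

*(ii) If $X$ is metrizable, (R) holds if and only if $X$ is barrelled.*

*Proof.* (i) A Hausdorff continuous image of a compact metrizable space is metrizable. So the stated property gives (H) for metrizable $S$, and Theorem 2 applies.

Conversely, let $W\subset X^*$ be compact and metrizable, with $\operatorname{cl}\operatorname{co}W$ not compact. The Radon probability measures on $W$ form a compact metrizable convex set, in which the finitely supported measures are dense. Assign to each such measure $\mu$ the linear functional $x\mapsto\int\langle w,x\rangle\,d\mu(w)$. This map is affine, and it is continuous for pointwise convergence. If its range lay in $X^*$, the range would be a compact convex set containing $W$, which is impossible. Hence some sequence $v_n\in\operatorname{co}W$ converges pointwise to a discontinuous linear functional $\varphi$.

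In particular, $X$ is infinite-dimensional. Write $X=Y\times\mathbb R^2$ with $Y$ a closed subspace of codimension two. The restriction $\varphi|_Y$ is discontinuous. Define
$$f(y,a,b)=\max_{w\in W}\langle w,y\rangle-a,\qquad A=\{(y,a,b)\mid a\le\langle v_n,y\rangle+b/n\ \ \forall n\}.$$
The formula for $f$ gives a weak\*-compact generator $G$ indexed by $W$, with every $k_w$ equal to the identity. On $A$ we have $a\le\varphi(y)\le\max_{w\in W}\langle w,y\rangle$. So $0$ minimizes $f$ in $A$.

Each element of $\partial_Gf(0)$ has the form $(y,a,b)\mapsto\langle v,y\rangle-a$ with $v\in Y^*$. Suppose that one of them is nonnegative on $A$. If $a<\varphi(y)$, then $(y,a,b)\in A$ for large $b$, and so $\langle v,y\rangle\ge a$. Hence $v\ge\varphi$ on $Y$, and linearity gives $v=\varphi|_Y$. This contradicts the continuity of $v$. Therefore $0\notin\partial_Gf(0)+N_A(0)$.

(ii) If $X$ is barrelled, (R) follows from Theorem 2. Otherwise, there is a pointwise bounded set $H\subset X^*$ that is not equicontinuous. Let $(V_n)$ be a decreasing base of neighborhoods of $0$, and choose $h_n\in H$ with $\sup_{V_n}|h_n|>n^2$. Since $h_n/n\to0$ pointwise, the set $W=\{0\}\cup\{h_n/n\mid n\in\mathbb N\}$ is compact and metrizable. It is not equicontinuous, so $\operatorname{cl}\operatorname{co}W$ is not compact by (F3). By (i), (R) fails. ∎

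We close the section with the convex case. The rule of [5] assumes a closedness condition involving both $f$ and $A$. Theorem 4 identifies the convex functions that need no condition on $A$.

**Corollary 2.** *Let $X$ be a Baire space and $f$ a proper lsc convex function. Let $x_0\in\operatorname{dom}f$ and $0\notin\partial f(x_0)$. Then $0\in\partial f(x_0)+N_A(x_0)$ for every closed convex set $A$ in which $x_0$ minimizes $f$ if and only if*
$$\operatorname{int}\operatorname{dom}f\ne\emptyset\quad\text{and}\quad N_{\operatorname{dom}f}(x_0)\subset\operatorname{cone}\partial f(x_0).$$

*Proof.* Here $L\ne\emptyset$, $x_0\in\operatorname{cl}L$, and local minimizers are global. Since $X$ is barrelled, $f$ is continuous on $\operatorname{int}\operatorname{dom}f$. If $z\in\operatorname{int}\operatorname{dom}f$ and $y\in L$, then the points of $[z,y)$ near $y$ lie in $L\cap\operatorname{int}\operatorname{dom}f=\Omega$. So a generator $G$ of $f$ is nondegenerate at $x_0$ exactly when $\operatorname{int}\operatorname{dom}f\ne\emptyset$.

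In that case, (3) and the convex multiplier theorem under Slater's condition $L\neq\emptyset$ show that $v\in K_G(x_0)$ if and only if there is $c\ge0$ with
$$\langle v,x-x_0\rangle\le c\,(f(x)-f(x_0))\quad\text{for all }x\in\operatorname{dom}f.$$
Thus $K_G(x_0)=N_{\operatorname{dom}f}(x_0)\cup\operatorname{cone}\partial f(x_0)$. Apply Theorem 4 with $M=\partial f(x_0)$. ∎

## 5. Usefulness of the results

We first compare the functions covered by Theorem 3(iv) with the classes of [14].

**Proposition 1.** *Let $X$ be a Banach space, and let $f:X\to\mathbb R$ be continuous and quasiconvex, with every $L_\alpha$ bounded.*

*(i) If $X$ is reflexive, $f$ has a weak\*-compact generator.*

*(ii) If $X$ is infinite-dimensional, $f\notin Q_F(X)\cup Q_C(X)$.*

*Proof.* (i) The level sets are weakly compact, so we may assume that $\min f=f(0)=0$. Let $S$ be the closed unit ball of $X^*$, and put
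$$h_w(r)=\inf\{f(x)\mid\langle w,x\rangle>r\}.$$
This is non-decreasing in $r$. It is jointly usc, because $\{(w,r)\mid h_w(r)<\alpha\}$ is the union of the open sets $\{(w,r)\mid\langle w,x\rangle>r\}$ over all $x$ with $f(x)<\alpha$.

For $w\ne0$, continuity and weak compactness give $h_w(r)=\min\{f(x)\mid\langle w,x\rangle\ge r\}$. Hence $h_w\circ w\le f$. Also, $\{r\mid h_w(r)\le\alpha\}$ is empty or equals $(-\infty,\max_{L_\alpha}w]$, so $h_w\in Q$.

The index $w=0$ requires a truncation. Let $\omega(r)=\sup_{\|x\|\le r}f(x)$. Put $m(r)=0$ for $r\le0$, and
$$m(r)=\tan\Big(\frac1r\int_r^{2r}\arctan\omega(q)\,dq\Big)\quad\text{for }r>0,$$
with the conventions $\arctan\infty=\pi/2$ and $\tan(\pi/2)=\infty$. Since $\omega$ is non-decreasing and tends to $0$ at $0$, the function $m:\mathbb R\to[0,\infty]$ is continuous and non-decreasing, and $m\ge\omega$ on $(0,\infty)$.

Set $k_w=\min\{m,h_w\}$, so that $k_0=m$. Then $k_w\in Q$ and $0\le k_w\circ w\le f$ for all $w\in S$, and $(w,r)\mapsto k_w(r)$ is usc.

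Let $f(x)>0$. Separation gives $w$ with $\|w\|=1$ such that $\langle w,y\rangle<r:=\langle w,x\rangle$ whenever $f(y)<f(x)$. Then $r>0$ and $h_w(r)=f(x)$. Since $w$ attains its norm, $h_w(r)\le\omega(r)\le m(r)$. Hence $k_w(r)=f(x)$, and $\{(k_w,w)\mid w\in S\}$ generates $f$.

(ii) Suppose that $f$ belongs to one of these classes. It then has a weak\*-compact generator with $\{w_s\mid s\in S\}$ norm compact. Fix $\alpha>f(0)$. By compactness and upper semicontinuity, there is $\varepsilon>0$ with $k_s(\varepsilon)<\alpha$ for all $s$. Given $R>0$, take a finite $\varepsilon/R$-net of $\{w_s\}$ and a vector $u$ of norm $R$ annihilated by the net. Then $\langle w_s,u\rangle\le\varepsilon$ for all $s$, so $u\in L_\alpha$. Thus $L_\alpha$ is unbounded, a contradiction. ∎

The first example has an objective function of this kind and an infinite Dini derivative.

**Example 1.** Let $X=\ell^2$ with unit vectors $e_i$, let $p=(1,-\frac12,-\frac13,\dots)$, and put
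$$f(x)=(\|x-p\|-1)^{1/3},\qquad g_i(x)=x_i^3\quad(i\in\mathbb N).$$
Give $g_i$ the generator $(r\mapsto r^3,e_i)$. At $x_0=p-e_1$ we have $N_A(x_0)=\operatorname{cone}\{e_1\}$, and only the first constraint is active. So the Q-BCQ holds.

The functions $k_w(r)=(r-\langle w,p\rangle-1)^{1/3}$, $\|w\|\le1$, give a weak\*-compact generator $G$ of $f$. Its only active index is $w=-e_1$. The Dini derivative there is infinite, so $\partial_Gf(x_0)$ is not defined. However, the index is not flat, and $\partial_G^\circ f(x_0)=\{-e_1\}$. The multiplier $\lambda_1=1$ and Theorem 2(i) show that $x_0$ is a global minimizer.

The new rule is sharper even for finite generators.

**Example 2.** On $\mathbb R$, let $f(x)=x^3$ and $g(x)=-x-1$, with generators $(r\mapsto r^3,1)$ and $(r\mapsto r-1,-1)$. At $x_0=0$ no constraint is active, and the Q-BCQ holds. Since $\partial_Gf(0)=\{0\}$, the condition in (1) is satisfied. But $\partial_G^\circ f(0)=\{1\}$, so Theorem 3(iv) shows that $0$ is not a local minimizer.

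Finally, nearly active indices cannot be avoided in general, even for locally Lipschitz functions on the plane.

**Example 3.** On $\mathbb R^2$, let
$$f(x)=\begin{cases}x_2e^{-x_1}&x_2\le0,\\ x_2&x_2\ge0,\end{cases}\qquad g(x)=-x_2^3.$$
The function $f$ is locally Lipschitz and quasiconvex. With the generator $(r\mapsto r^3,(0,-1))$ of $g$, the Q-BCQ holds at the origin, which minimizes $f$ in $A=\{x\mid x_2\ge0\}$.

*No generator of $f$ has an active index at the origin.* Suppose that $k\in Q$, $k\circ w\le f$ and $k(0)=0$. Then $\langle w,x\rangle<0$ whenever $x_2<0$, so $w=(0,c)$ with $c>0$. For $r<0$ this gives $k(r)\le\inf_{x_1}f(x_1,r/c)=-\infty$, contradicting lower semicontinuity at $0$. Hence $\partial_Gf(0)=\emptyset$, and (1) fails for every $G$.

To apply Theorem 3(iii), we build a generator from the tangent lines of the level curves. For $c>0$ and $\tau\in\mathbb R$, take
$$w_{c,\tau}=(c,1),\qquad k_{c,\tau}(r)=\begin{cases}-ce^{-\tau}&r>c(\tau-1),\\ -\infty&\text{otherwise.}\end{cases}$$
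These pairs generate $\min\{f,0\}$. Add the pair with $w=(0,1)$, $k(r)=r$ for $r>0$, and $k(r)=-\infty$ otherwise. The result is a generator $G$ of $f$, and it is nondegenerate at $0$ by Lemma 1.

Let $0<\varepsilon<1$ and $V=(-\varepsilon,\varepsilon)^2$. If $(c,\tau)\in S(V,-\varepsilon)$, then $ce^{-\tau}<\varepsilon$ and $c(\tau-1)<\varepsilon(c+1)$. The first inequality gives $c<e^3\varepsilon$ when $\tau\le3$, and the second gives $c<\varepsilon$ when $\tau>3$. The added index belongs to every $S(V,\alpha)$. Therefore
$$\bar\partial_Gf(0)=\{(0,a)\mid a>0\}.$$
So $\mathrm{KKT}(\bar\partial_Gf(0))$ holds with $\lambda=1$, and Theorem 3(iii) identifies the origin as a local minimizer.
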